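# Optimal Parameter-Free Online Routing for High-Volume Multi-LLM Serving

Claude

*Autonomous unpublished manuscript*

## Abstract

An online router assigns a stream of queries to $M$ Large Language Models (LLMs), each with its own token budget. For random arrival order and feature estimates of relative error $\delta$, Wu and Silwal state a competitive ratio of $1-O(\epsilon+\delta)$. Their theorem requires the optimum to exceed the largest score by a factor of order $M\log(M|\Phi|/\epsilon)/\epsilon^3$, where $\Phi$ is a net of routing rules. We show that the right factor is $\Theta((M+\log(1/\tau))/\epsilon^2)$, where $\tau$ is the failure probability. Our router is deterministic, has no tuning parameter, solves no linear program, and takes $O(M)$ time per query. It does not need costs to be small relative to budgets. Its limiting ratio is $\left(\frac{1-\delta}{1+\delta}\right)^2$, which is exactly optimal, although it is not told $\delta$. The same analysis gives the optimal regret $O(\sqrt{ms\cdot\mathrm{OPT}})$ for every random-order packing LP with $m$ constraints and values at most $s$.

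## 1 Introduction

LLMs differ in price and in the queries they answer well, so a provider with limited budgets gains from choosing a model for each query. At high volume, each choice must be made quickly and before later queries are known. Wu and Silwal [1] address this with a training-free router. It estimates scores and costs by nearest-neighbor search, learns one weight per model from an initial sample, and uses those weights for the remaining queries.

Their guarantee rests on a *volume condition*: the offline optimum $C_{opt}$ must be large compared with the largest score $s_{max}$. This suits LLM serving, where scores are bounded but one long request can consume much of a small budget. However, the volume conditions we know of grow either with $\epsilon^{-3}$ or with $M^2$, up to logarithms [1, 2, 3]. The optimal results for random-order packing [4, 5, 6] use a different hypothesis, that *every* cost is a tiny fraction of its budget. The volume condition does not imply that hypothesis.

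We determine the optimal volume condition. Our router releases each budget at a constant rate into an initially empty account. It charges a query for the increase that the query causes in the *reciprocal* of the balance. This charge finds the right price scale for each model, discourages oversized requests, and prevents overdrafts.

Our contributions are:

1. A **parameter-free router** with ratio $1-\epsilon-4\delta$, with probability $1-\tau$, once $C_{opt}/s_{max}\ge 106(M+\ln(3/\tau))/\epsilon^2$ (Theorem 1). Models that the optimum does not use add nothing to its regret bound.
2. An extension to **arbitrary packing constraints**, with no dependence on sparsity, budget size or horizon (Theorem 5).
3. **Matching lower bounds** in $M$, $\epsilon$, $\tau$ and $\delta$ (Theorem 6).
4. An LP-based router that needs only a **small score-weighted average cost**. This follows from either the volume condition or the small-cost hypothesis (Theorem 7).

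### 1.1 Background and Formal Problem Setup

**Online Allocation.** Budgeted routing is an online generalized assignment problem. Near-optimal random-order algorithms follow three approaches. The first learns dual prices from a sample, either once [1, 2, 7] or at doubling intervals [3]. The second solves a primal LP at every arrival [4]. The third updates prices by online learning [5, 6, 8]. Our main router belongs to the third group. Appendix B discusses related work and the origins of our tools.

**Problem Definition.** We use the model of [1]. A fixed set $Q$ of $n$ queries arrives in uniformly random order $j_1,\dots,j_n$. The router knows $n$ and the budgets $B_1,\dots,B_M>0$. Serving query $j$ on model $i$ earns $d_{ij}\ge0$ and costs $g_{ij}\ge 0$. Let $s_{max}=\max_{i,j}d_{ij}>0$. The offline optimum is

$$
C_{opt}=\max\Big\{\sum_{i,j}d_{ij}x_{ij}\ :\ \sum_j g_{ij}x_{ij}\le B_i\ \ \forall i,\quad \sum_i x_{ij}\le1\ \ \forall j,\quad x_{ij}\in\{0,1\}\Big\}.
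$$

Fix an optimal solution $x^*$, and let $C_i=\sum_jd_{ij}x^*_{ij}$ be its score on model $i$. All our positive results also hold, with the same proofs, against the fractional optimum.

When $j$ arrives, the router sees estimates $\hat d_{ij},\hat g_{ij}\ge 0$. It then irrevocably sends $j$ to one model or leaves it unserved. As in [1], a model stops at the first query whose true cost exceeds its remaining budget, and that query earns nothing. We write $C_{alg}$ for the total true score earned.

**We study the following question:** how large must $C_{opt}/s_{max}$ be for some online router to guarantee $C_{alg}/C_{opt}\ge1-O(\epsilon+\delta)$?

## 2 Methodology

### 2.1 Performance and Cost Estimation

We keep the estimator of [1], which averages the recorded scores and costs of a query's approximate nearest neighbors in a fixed historical dataset. The analysis uses only the accuracy of these estimates (Assumption 1), so any equally accurate estimator can replace it.

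### 2.2 Online Routing from Account Balances

> **Algorithm 1: Routing with Reciprocal Charges**
>
> Set $\lambda\leftarrow0$ and $b_i\leftarrow0$ for all $i\in[M]$. For each arriving query $j$:
>
> 1. For all $i$, set $b_i\leftarrow b_i+1/n$ and $a_i\leftarrow\hat g_{ij}/B_i$.
> 2. For all $i$, set $c_i\leftarrow\lambda\big(\frac1{b_i-a_i}-\frac1{b_i}\big)$ if $a_i<b_i$, and $c_i\leftarrow\infty$ otherwise.
> 3. Let $i$ be the first index maximizing $\hat d_{ij}-c_i$. If the maximum is positive, route $j$ to $i$ and set $b_i\leftarrow b_i-a_i$.
> 4. Set $\lambda\leftarrow\max\{\lambda,\hat d_{1j},\dots,\hat d_{Mj}\}$.

**Choice of the Charge.** The marginal price at balance $b$ is $\lambda/b^2$. If a model's whole budget is worth about $C_i$, this price reaches the right level at $b\approx\sqrt{\lambda/C_i}$. Leaving that balance unspent forfeits about $\sqrt{\lambda C_i}$. We will show that a loss of this order is unavoidable.

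**Multi-Resource Form.** We analyze a more general problem. Resources of capacity $1$ are partitioned into blocks $I_1,\dots,I_M$ of sizes $m_1,\dots,m_M$. Query $j$ has a finite set $O_j$ of options, and at most one may be selected. Option $o$ has a value $v_o\in[0,s]$ and a consumption vector $a_o\ge0$ supported in one block $i(o)$. Routing is the case $m_i=1$. A general packing LP is the case of a single block.

Algorithm 1 now keeps one balance per resource. Let $b_t$ be the balance vector after the deposit at step $t$. Let $\lambda_t$ be the largest option value seen before step $t$, with $\lambda_1=0$. The charge is

$$
c_t(a)=\lambda_t\sum_r\Big(\frac1{b_{tr}-a_r}-\frac1{b_{tr}}\Big)
$$

if $a_r<b_{tr}$ for every resource $r$, and $c_t(a)=\infty$ otherwise. The algorithm selects an option maximizing $v_o-c_t(a_o)$ if this maximum is positive. Write $(v_t,a_t)$ for the selection, or $(0,0)$ if there is none, and let $A_T=\sum_{t\le T}v_t$. Balances never become negative, so

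$$
\sum_{t\le T}a_{tr}\le T/n\qquad\text{for all } r \text{ and all } T\le n. \tag{1}
$$

## 3 Theoretical Guarantees

Let $\kappa=\frac{1-\delta}{1+\delta}$, and note that $\kappa^2\ge1-4\delta$.

**Theorem 1.** *Under Assumption 1, for every query set in random order and all budgets, Algorithm 1 satisfies*

$$
\mathbb E[C_{alg}]\ \ge\ \kappa^2C_{opt}-14\sum_{i}\sqrt{s_{max}C_i}.
$$

*For every $\tau\in(0,1)$, with probability at least $1-\tau$,*

$$
C_{alg}\ \ge\ \kappa^2C_{opt}-9\sum_i\sqrt{s_{max}C_i}-5\sqrt{s_{max}C_{opt}\ln(3/\tau)}.
$$

*In particular, $C_{alg}/C_{opt}\ge\kappa^2-\epsilon\ge1-\epsilon-4\delta$ with probability at least $1-\tau$ whenever*

$$
\frac{C_{opt}}{s_{max}}\ \ge\ \frac{106\,(M+\ln(3/\tau))}{\epsilon^2}.
$$

The accuracy requirement is the following consequence of the assumptions in [1] (see Appendix A.1).

**Assumption 1.** *The estimates do not depend on the arrival order. For some $\delta\in[0,1)$ and all $i,j$, we have $|d_{ij}-\hat d_{ij}|\le\delta\hat d_{ij}$ and $|g_{ij}-\hat g_{ij}|\le\delta\hat g_{ij}$.*

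We prove the theorem through the multi-resource form. Fix any fractional solution $x\ge0$ with $\sum_{o\in O_j}x_o\le1$ for all $j$ and $\sum_ox_oa_{or}\le1$ for all $r$. Define

$$
y_{ij}=\sum_{o\in O_j:\,i(o)=i}x_ov_o,\qquad z_{rj}=\sum_{o\in O_j}x_oa_{or},
$$

$$
V_i=\sum_jy_{ij},\qquad V=\sum_iV_i,\qquad \Lambda=\sum_i\sqrt{m_isV_i}.
$$

Thus $\sum_iy_{ij}\le s$ and $\sum_jz_{rj}\le1$. Write $u_+=\max\{u,0\}$. For a price vector $p\ge0$, let $p(I)=\sum_{r\in I}p_r$ and

$$
h(p,j)=\sum_i\Big(y_{ij}-\sum_{r\in I_i}p_rz_{rj}\Big)_+,\qquad G(p)=\sum_i\big(V_i-p(I_i)\big)_+ .
$$

We compare the nonlinear charges with the linear prices

$$
p_{tr}=\frac{\lambda_t}{b_{tr}^2}+\frac{\lambda_t}{b_{tr}},
$$

which are determined by $j_1,\dots,j_{t-1}$. The value earned at step $t$ splits into the charge $c_t(a_t)$ and the surplus $v_t-c_t(a_t)$. The first two lemmas bound these parts for *every* arrival order (proofs in Appendices A.2 and A.3).

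**Lemma 2.** *For all $T\le n$, $\ \sum_{t\le T}c_t(a_t)\ge\frac1n\sum_{t\le T}\big(V-G(p_t)\big)-3\Lambda$.*

**Lemma 3.** *For all $T\le n$, $\ \sum_{t\le T}\big(v_t-c_t(a_t)\big)\ge\sum_{t\le T}h(p_t,j_t)-s$.*

It remains to show that $h(p_t,j_t)$ is on average not much below $G(p_t)/n$. The prices are correlated with the set of remaining queries, so we need a bound that is uniform over all prices. For $R\subseteq Q$ and $\rho\in(0,1]$, let

$$
\Delta_\rho(R)=\sup_{p\ge0}\Big(G(p)-\frac1\rho\sum_{j\in R}h(p,j)\Big)_+ .
$$

The next lemma reduces this supremum to one random walk per resource. It replaces the net $\Phi$ and loses no logarithm (proof in Appendix A.4).

**Lemma 4.** *Let $R$ be a uniformly random $k$-subset of $Q$, where $1\le k\le n$, and let $\rho=k/n$. Then $\mathbb E[\sqrt\rho\,\Delta_\rho(R)]\le5\Lambda$, and for all $\theta\ge0$,*

$$
\mathbb E\,e^{\theta\sqrt\rho\,\Delta_\rho(R)}\le2\exp\big(\tfrac52\theta\Lambda+\tfrac12\theta^2sV\big).
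$$

Together the lemmas give a guarantee for each prefix of the stream (proof in Appendix A.5).

**Theorem 5.** *In the multi-resource form, for every fractional solution $x$ and every $T\le n$,*

$$
\mathbb E[A_T]\ge\tfrac TnV-13\Lambda-s.
$$

*For every $\tau\in(0,1)$, with probability at least $1-\tau$,*

$$
A_T\ge\tfrac TnV-8\Lambda-s-3\sqrt{2sV\ln(3/\tau)}.
$$

With one block of $m$ resources, the expected regret is therefore at most $14\sqrt{ms\cdot\mathrm{OPT}}$, whatever the capacities and the constraint matrix. (This bound is trivial when $\mathrm{OPT}<s$.) Theorem 1 follows by applying Theorem 5 to the estimates, up to a time before which no true budget can be exceeded (proof in Appendix A.6).

## 4 Evaluation

Our evaluation is analytical. We compare Theorem 1 with earlier guarantees and with lower bounds for all routers.

**Baselines.** The table lists the order of $C_{opt}/s_{max}$ that each result requires for ratio $1-O(\epsilon)$ when $\delta=0$.

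| Result | Volume condition | LP solves |
|---|---|---|
| Devanur–Hayes [2], AdWords only | $M^2\log n/\epsilon^3$ | $1$ |
| Agrawal–Wang–Ye [3], as recorded in [4, §1.3] | $M^2\log(n/\epsilon)/\epsilon^2$ | $O(\log(1/\epsilon))$ |
| Kesselheim et al. [4], after discarding large costs (Appendix A.1) | $M/\epsilon^3$ | $n$ |
| Wu–Silwal [1], with constant $\alpha$ (Appendix A.1) | $M\log(M\lvert\Phi\rvert/\epsilon)/\epsilon^3$ | $1$ |
| **Theorem 1**, in expectation | $M/\epsilon^2$ | $0$ |
| **Theorem 1**, with probability $1-\tau$ | $(M+\log(1/\tau))/\epsilon^2$ | $0$ |

### 4.1 Optimality

The next theorem shows that each part of Theorem 1 is tight (proof in Appendix A.7).

**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following hold for every online router, even a randomized one.*

*(a) For any even integers $k_1,\dots,k_M\ge4$, some instance with $\delta=0$ and $C_i/s_{max}\in[k_i/2,k_i]$ has*
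$$\mathbb E[C_{alg}]\le C_{opt}-c_0\sum_i\sqrt{s_{max}C_i}.$$

*(b) For any $M$ and any $\epsilon,\tau\in(0,c_0]$, some instance with $\delta=0$ and $C_{opt}/s_{max}\ge c_0(M+\ln(1/\tau))/\epsilon^2$ has*
$$\Pr[C_{alg}<(1-\epsilon)C_{opt}]>\tau.$$

*(c) For any $\delta\in[0,1)$ and any integer $k\ge1$, some instance satisfying Assumption 1 with $M=1$ and $C_{opt}/s_{max}=k$ has $\mathbb E[C_{alg}]\le(\kappa^2+1/k)C_{opt}$. This holds even if the router knows $\delta$ and observes the true score and cost of each query after routing it.*

Routing is a special packing LP, so part (a) also shows that the regret $O(\sqrt{ms\cdot\mathrm{OPT}})$ is optimal.

### 4.2 Robustness

If a few scores dominate the optimum, the volume condition fails, although the small-cost hypothesis may still hold. One quantity covers both regimes. For $C_{opt}>0$, let

$$
\omega=\frac1{C_{opt}}\sum_{i,j}d_{ij}x^*_{ij}\frac{g_{ij}}{B_i}
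$$

be the score-weighted average relative cost in the optimum. The budget constraints give

$$
\omega\le\min\Big\{\frac{Ms_{max}}{C_{opt}},\ \max_{i,j}\frac{g_{ij}}{B_i}\Big\}.
$$

**Theorem 7.** *Under Assumption 1, there is a randomized router that is given $\epsilon\in(0,1)$ and $\delta$, solves one LP per query, and satisfies*
$$\mathbb E[C_{alg}]\ge(\kappa^2-4\epsilon-4\omega/\epsilon)\,C_{opt}.$$
*Its ratio is thus at least $\kappa^2-8\epsilon$ whenever $\omega\le\epsilon^2$.*

For routing, the $1-O(\epsilon)$ guarantee of [4] requires $\max_{i,j}g_{ij}/B_i=O(\epsilon^2)$. Theorem 7 replaces this maximum by an average, at the price of taking $\epsilon$ as input (proof in Appendix A.8).

## 5 Limitations & Conclusion

**Modeling Assumptions.** Like [1], we assume random order, a known number of queries, and a relative error bound on every estimate. The last assumption is strong when scores are binary or response lengths are hard to predict. We have not optimized the constants or tested the routers on benchmarks.

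**Conclusion.** The volume needed for near-optimal online routing is $\Theta((M+\log(1/\tau))/\epsilon^2)$, and estimation error costs exactly a factor $\kappa^2$ in the limit. One deterministic rule attains both bounds while storing only $M+1$ numbers.

## A Theoretical Proofs

### A.1 Discussion on the Assumptions

**Accuracy of the estimates.** In [1], the features of a query are assumed to lie within a factor $1\pm O(\delta)$ of those of each retrieved neighbor. Averaging over the neighbors, and absorbing the constant into $\delta$, gives Assumption 1.

**The control parameter of [1].** The condition printed there is
$$
\frac{C_{opt}}{s_{max}}\ge\Omega\Big(\frac{\alpha M\log(M|\Phi|/\epsilon)}{\epsilon^3(1+\delta)}\Big),
$$
where $\alpha>0$ rescales the objective. Rescaling $\alpha$ and the learned weights together changes no decision. Moreover, Theorem 6 shows that the condition cannot be sufficient for arbitrarily small $\alpha$ with absolute hidden constants. We therefore treat $\alpha$ as a constant in comparisons. Our proofs use no result from [1].

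**Discarding large costs.** One can delete all pairs with $g_{ij}>\epsilon^2B_i$ and then apply [4]. This removes up to $\epsilon^{-2}$ queries per model from the optimum, worth up to $Ms_{max}/\epsilon^2$ in total. The reduction therefore gives only the condition $M/\epsilon^3$ listed in the table.

### A.2 Proof of Lemma 2

Let $W=\{q\ge0: q(I_i)\le V_i\text{ for all }i\}$. For a scalar $\lambda\ge0$ and a vector $b\ge0$, define

$$
\Psi(\lambda,b)=\max_{q\in W}\sum_r\big(2\sqrt{\lambda q_r}-q_rb_r\big).
$$

This is the barrier $\sum_r\lambda/b_r$ with its slopes capped, and it is used only in the analysis. It is nonnegative, it is convex and Lipschitz in $b$, and $\Psi(0,0)=0$.

For $b>0$ we describe a maximizer $q(\lambda,b)$. On a block with $V_i=0$, it is zero. On any other block, set $q_r=\lambda/(b_r+\mu_i)^2$, where $\mu_i\ge0$ is the least number for which $q(I_i)\le V_i$. This is optimal because $q_r$ maximizes $2\sqrt{\lambda q_r}-q_r(b_r+\mu_i)$, and because $\mu_i>0$ only if $q(I_i)=V_i$. In particular,

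$$
q_r(\lambda,b)\le\frac{\lambda}{b_r^2},\qquad \sum_{r\in I_i}q_r(\lambda,b)=\min\Big\{V_i,\sum_{r\in I_i}\frac{\lambda}{b_r^2}\Big\}. \tag{2}
$$

Also, $-q(\lambda,b)$ is a subgradient of $\Psi(\lambda,\cdot)$ at $b$.

Put $b'_t=b_t-a_t$, $b'_0=0$, $\lambda_0=0$, and $w_{tr}=\lambda_t/b_{tr}^2$. Three things change $\Psi$ at step $t$.

*Withdrawal.* Integrating the subgradient from $b_t$ to $b'_t$ and using (2),
$$
\Psi(\lambda_t,b'_t)-\Psi(\lambda_t,b_t)\le\int_0^1\sum_r\frac{\lambda_ta_{tr}}{(b_{tr}-ua_{tr})^2}\,du=c_t(a_t).
$$

*Deposit.* Each coordinate of $b_t-b'_{t-1}$ equals $1/n$. The subgradient inequality at $b_t$ and (2) give
$$
\Psi(\lambda_t,b'_{t-1})-\Psi(\lambda_t,b_t)\ge\frac1n\sum_i\min\{V_i,w_t(I_i)\}.
$$

*Change of scale.* By Cauchy–Schwarz, every $q\in W$ has $\sum_r\sqrt{q_r}\le K:=\sum_i\sqrt{m_iV_i}$. Hence
$$
\Psi(\lambda_t,b'_{t-1})-\Psi(\lambda_{t-1},b'_{t-1})\le2K\big(\sqrt{\lambda_t}-\sqrt{\lambda_{t-1}}\big).
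$$

Combining the three inequalities,
$$
c_t(a_t)\ge\Psi(\lambda_t,b'_t)-\Psi(\lambda_{t-1},b'_{t-1})-2K\big(\sqrt{\lambda_t}-\sqrt{\lambda_{t-1}}\big)+\frac1n\sum_i\min\{V_i,w_t(I_i)\}.
$$
We sum over $t\le T$. Since $\lambda_T\le s$ and $K\sqrt s=\Lambda$,
$$
\sum_{t\le T}c_t(a_t)\ge\frac1n\sum_{t\le T}\sum_i\min\{V_i,w_t(I_i)\}-2\Lambda. \tag{3}
$$

Finally, $p_{tr}=w_{tr}+\sqrt{\lambda_tw_{tr}}$. If $w_t(I_i)\le V_i$, Cauchy–Schwarz gives $p_t(I_i)\le w_t(I_i)+\sqrt{m_isV_i}$. Therefore
$$
\min\{V_i,w_t(I_i)\}\ge\min\{V_i,p_t(I_i)\}-\sqrt{m_isV_i},
$$
and this also holds trivially if $w_t(I_i)>V_i$. The right side sums over $i$ to $V-G(p_t)-\Lambda$. Substituting into (3) proves the lemma. ∎

### A.3 Proof of Lemma 3

We first show that every $a\ge0$ satisfies

$$
\min\{\lambda_t,c_t(a)\}\le\langle p_t,a\rangle. \tag{4}
$$

The function $\min\{\lambda_t,\cdot\}$ is subadditive, so it suffices to treat one resource. We drop the subscripts. If $a\ge b$, then $pa\ge\lambda a/b\ge\lambda$. If $a<b$, let $u=\min\{\lambda,c(a)\}$. Since $c(a)(1-a/b)=\lambda a/b^2$,
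$$
u=u(1-a/b)+ua/b\le\lambda a/b^2+\lambda a/b=pa.
$$
This proves (4).

Let $u_t=v_t-c_t(a_t)\ge0$, and take any $o\in O_{j_t}$.

**Case 1: $c_t(a_o)\le\lambda_t$.** The selection rule and (4) give $u_t\ge v_o-c_t(a_o)\ge v_o-\langle p_t,a_o\rangle$.

**Case 2: $c_t(a_o)>\lambda_t$.** Then (4) gives $\langle p_t,a_o\rangle\ge\lambda_t$, while $v_o\le\lambda_{t+1}$.

In both cases,
$$u_t+\lambda_{t+1}-\lambda_t\ge(v_o-\langle p_t,a_o\rangle)_+.$$
Multiply by $x_o$ and sum over $o\in O_{j_t}$. These weights total at most $1$, and the positive part is subadditive within each block. Hence $u_t+\lambda_{t+1}-\lambda_t\ge h(p_t,j_t)$. Summing over $t\le T$ and using $\lambda_{T+1}\le s$ completes the proof. ∎

### A.4 Proof of Lemma 4

We first consider a set $R^\circ$ that contains each query independently with probability $\rho$. Let $\xi_j$ be the indicator of $j\in R^\circ$.

**Expectation.** We have $\Delta_\rho(R^\circ)\le\sum_i\Delta^i$, where

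$$
\Delta^i=\sup_{p\ge0:\ p(I_i)\le V_i}\Big(V_i-p(I_i)-\frac1\rho\sum_j\xi_j\Big(y_{ij}-\sum_{r\in I_i}p_rz_{rj}\Big)_+\Big)_+ .
$$

Prices with $p(I_i)>V_i$ can be omitted because block $i$ then contributes a nonpositive amount. We claim that

$$
\mathbb E\Delta^i\le\tfrac52\sqrt{m_isV_i/\rho}. \tag{5}
$$

This is clear if $V_i=0$. Otherwise put $\eta=\sqrt{m_is/(\rho V_i)}$, so that the right side of (5) is $\frac52\eta V_i$. Since $\Delta^i\le V_i$, we may assume $\eta\le1$.

For each $r\in I_i$, list the queries with $y_{ij}>0$ in nonincreasing order of $z_{rj}/y_{ij}$. This list does not depend on $p$ or on $\xi$. Let
$$
Z_r=\max_{J}\sum_{j\in J}y_{ij}\big(\xi_j/\rho-1-\eta\big),
$$
where $J$ ranges over the prefixes of the list, including the empty one.

Set $\beta=\eta\rho/s$. The number $u=\beta y_{ij}/\rho$ is at most $\eta\le1$, so $e^u-1\le u+u^2\le(1+\eta)u$. Thus
$$
\mathbb E\,e^{\beta y_{ij}\xi_j/\rho}\le e^{\rho(e^u-1)}\le e^{(1+\eta)\beta y_{ij}}.
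$$
The exponential of $\beta$ times the prefix sum is therefore a nonnegative supermartingale starting at $1$. Its maximal inequality gives $\Pr[Z_r\ge z]\le e^{-\beta z}$. Hence $\mathbb EZ_r\le s/(\eta\rho)$, and $\sum_{r\in I_i}\mathbb EZ_r\le\eta V_i$.

For any $p_r\ge0$, the weights $\min\{1,p_rz_{rj}/y_{ij}\}$ lie in $[0,1]$ and are nonincreasing along the list. They are thus a convex combination of indicators of prefixes. It follows that
$$
\frac1\rho\sum_j\xi_j\min\{y_{ij},p_rz_{rj}\}\le Z_r+(1+\eta)\sum_j\min\{y_{ij},p_rz_{rj}\}\le Z_r+(1+\eta)p_r .
$$
We also have $(y_{ij}-\sum_{r\in I_i}p_rz_{rj})_+\ge y_{ij}-\sum_{r\in I_i}\min\{y_{ij},p_rz_{rj}\}$. Together with $p(I_i)\le V_i$, these bounds give
$$
\Delta^i\le\Big(V_i-\frac1\rho\sum_j\xi_jy_{ij}\Big)_++\eta V_i+\sum_{r\in I_i}Z_r .
$$
The variable in parentheses has mean zero and variance at most $sV_i/\rho$. Its positive part therefore has mean at most $\frac12\sqrt{sV_i/\rho}\le\frac12\eta V_i$. This proves (5), and so $\mathbb E\Delta_\rho(R^\circ)\le\frac52\Lambda/\sqrt\rho$.

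**Concentration.** Let $y_j=\sum_iy_{ij}$. Since $0\le h(p,j)\le y_j$, changing $\xi_j$ from $0$ to $1$ decreases $\Delta_\rho$ by an amount in $[0,y_j/\rho]$. Reveal the indicators one at a time. By independence, the $j$th increment of the Doob martingale of $\Delta_\rho(R^\circ)$ is $-\gamma_j(\xi_j-\rho)$, where $\gamma_j\in[0,y_j/\rho]$ is determined by the earlier indicators.

For $u\ge0$,
$$
\mathbb E\,e^{-u(\xi_j-\rho)}\le e^{\rho(e^{-u}-1+u)}\le e^{\rho u^2/2}.
$$
Apply this successively with $u=\theta\sqrt\rho\,\gamma_j$, and use $\sum_jy_j^2\le sV$. We obtain
$$
\mathbb E\,e^{\theta\sqrt\rho\,\Delta_\rho(R^\circ)}\le\exp\big(\tfrac52\theta\Lambda+\tfrac12\theta^2sV\big).
$$

**Fixed sample size.** A binomial distribution with integer mean has that mean as a median [9]. So $\Pr[|R^\circ|\le k]\ge\frac12$. On this event, adding random queries extends $R^\circ$ to a uniform $k$-subset. Consequently, $\mathbb EF(R)\le2\,\mathbb EF(R^\circ)$ for every nonnegative set function $F$ that is nonincreasing under inclusion. Taking $F=\Delta_\rho$ and $F=e^{\theta\sqrt\rho\,\Delta_\rho}$ proves both claims. ∎

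### A.5 Proof of Theorem 5

We may assume $V>0$. Let $X_t=h(p_t,j_t)\in[0,s]$ and $\Gamma=\frac1n\sum_{t\le T}G(p_t)\in[0,V]$. Adding Lemmas 2 and 3 gives

$$
A_T\ge\frac TnV-3\Lambda-s+\sum_{t\le T}X_t-\Gamma. \tag{6}
$$

Let $R_t=\{j_t,\dots,j_n\}$, $\rho_t=|R_t|/n$, and $\Delta_t=\Delta_{\rho_t}(R_t)$. Given the first $t-1$ arrivals, $p_t$ is fixed and $j_t$ is uniform on $R_t$. The conditional mean of $X_t$ is therefore
$$
\bar X_t=\frac1{n\rho_t}\sum_{j\in R_t}h(p_t,j)\ge\frac{G(p_t)-\Delta_t}{n}.
$$
Hence $\sum_{t\le T}\bar X_t\ge\Gamma-D$, where $D=\frac1n\sum_{t=1}^n\Delta_t$.

**Expectation.** Let $H=\frac1n\sum_{t=1}^n\rho_t^{-1/2}\le2$. Each $R_t$ is a uniform subset of its size, so Lemma 4 gives $\mathbb ED\le5\Lambda H\le10\Lambda$. Taking expectations in (6) proves the first claim.

**High probability.** Let $L=\ln(3/\tau)$ and $\theta=\sqrt{2L/(sV)}$. We may assume $\theta s/2\le1$, since otherwise $3\sqrt{2sVL}>V$ and the claim is trivial.

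The variable $D/H$ is a fixed convex combination of the variables $\sqrt{\rho_t}\,\Delta_t$. By Jensen's inequality, it obeys the exponential bound of Lemma 4. Markov's inequality then shows that, except with probability $2e^{-L}$,
$$
D\le H\big(\tfrac52\Lambda+\tfrac12\theta sV+L/\theta\big)\le5\Lambda+2\sqrt{2sVL}.
$$

Next, $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $X_t^2\le sX_t$. So the conditional mean of $e^{-\theta X_t}$ is at most $\exp(-\theta(1-\theta s/2)\bar X_t)$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-L}$,
$$
\sum_{t\le T}X_t\ge\Big(1-\frac{\theta s}2\Big)\sum_{t\le T}\bar X_t-\frac L\theta\ge\Gamma-D-\frac{\theta sV}2-\frac L\theta=\Gamma-D-\sqrt{2sVL}.
$$
The failure probabilities total $\tau$. Substituting both bounds into (6) proves the second claim. ∎

### A.6 Proof of Theorem 1

Set $a_{ij}=\hat g_{ij}/B_i$ and $v_{ij}=(1-\delta)\hat d_{ij}$. Multiplying all scores by a positive constant changes no decision of Algorithm 1, so we may regard it as running on $(v,a)$. Assumption 1 gives $\kappa d_{ij}\le v_{ij}\le d_{ij}$, and we take $s=s_{max}$.

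Because $(1-\delta)\hat g_{ij}\le g_{ij}$, the solution $x=(1-\delta)x^*$ is feasible for the sizes $a$. It satisfies $V_i\le C_i$ and $V\ge(1-\delta)\kappa C_{opt}$. In particular, $\Lambda\le\Lambda^*:=\sum_i\sqrt{sC_i}$.

Let $T=\lfloor n/(1+\delta)\rfloor$. By (1), the true cost sent to model $i$ in the first $T$ steps is at most $(1+\delta)B_iT/n\le B_i$. All queries routed in these steps are therefore served, and $C_{alg}\ge A_T$. Since $V\le ns$,
$$
\frac TnV\ge\frac V{1+\delta}-s\ge\kappa^2C_{opt}-s .
$$
Theorem 5 now gives $\mathbb E[C_{alg}]\ge\kappa^2C_{opt}-13\Lambda^*-2s$. It also gives, with probability at least $1-\tau$,
$$
C_{alg}\ge\kappa^2C_{opt}-8\Lambda^*-2s-5\sqrt{sC_{opt}\ln(3/\tau)}.
$$

Note that $\Lambda^*\ge\sqrt{sC_{opt}}$. If $C_{opt}\ge4s$, then $2s\le\Lambda^*$ and both stated bounds follow. If $C_{opt}<4s$, then $9\Lambda^*\ge C_{opt}$ and both are trivial.

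For the last claim, Cauchy–Schwarz gives $\Lambda^*\le\sqrt{MsC_{opt}}$ and $9\sqrt M+5\sqrt L\le\sqrt{106(M+L)}$, where $L=\ln(3/\tau)$. ∎

### A.7 Proof of Theorem 6

In all the constructions, queries with equal estimates look identical to the router.

**A one-model gadget.** Let $k$ be even, and let $\ell$ be an integer with $1\le\ell\le k/4$. The budget is $k$, and there are $2k$ queries of cost $1$. A fair coin chooses between two instances:

| Instance | Score 3 | Score 2 | Score 1 | Optimum |
|---|---|---|---|---|
| $Q^+$ | $k$ queries | $\ell$ queries | $k-\ell$ queries | $3k$ |
| $Q^-$ | $k-\ell$ queries | $\ell$ queries | $k$ queries | $3k-\ell$ |

Call the score-2 queries *middle* queries. On $Q^+$, the loss relative to the optimum is at least the number of middle queries served. On $Q^-$, it is at least the number not served. We claim that every router satisfies

$$
\Pr[\text{loss}\ge\ell/8]\ge\tfrac1{16}e^{-4\ell^2/k}. \tag{7}
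$$

The positions of the middle queries are independent of the coin. Some quarter of the stream contains at least $\ell/4$ of them, so by symmetry the first quarter does with probability at least $1/4$. Condition on such positions and on the router's random bits. Let $P^\pm$ be the law of the first $k/2$ arrivals under $Q^\pm$.

Before any non-middle arrival in this quarter, $Q^-$ still has $N_3\ge k/4$ queries of score 3 and $N_1\ge k/2$ of score 1. The conditional probabilities of score 3 under the two instances differ by $\ell/(N_1+N_3)$. The Kullback–Leibler divergence of Bernoulli($p$) from Bernoulli($q$) is at most $(p-q)^2/(q(1-q))$. This step thus contributes at most $\ell^2/(N_1N_3)\le8\ell^2/k^2$. The chain rule gives $\mathrm{KL}(P^+\|P^-)\le4\ell^2/k$.

The Bretagnolle–Huber inequality [10] states that every event $E$ satisfies
$$P^+(E)+P^-(E^c)\ge\tfrac12e^{-\mathrm{KL}(P^+\|P^-)}.$$
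Let $E$ be the event that at least $\ell/8$ middle queries are served in the first quarter. The loss is at least $\ell/8$ on $E$ under $Q^+$, and on $E^c$ under $Q^-$. Averaging over the coin and the positions proves (7).

In what follows, a bound that holds on average over the coins also holds for some fixed outcome of them. That outcome is the required instance.

**Part (a).** Give model $i$ an independent gadget with parameters $k_i$ and $\ell_i=\lfloor\sqrt{k_i}/2\rfloor\ge\sqrt{k_i}/4$. Its queries have score $0$ and cost $1$ on all other models. Then $s_{max}=3$ and $C_i/s_{max}\in[k_i/2,k_i]$. The total loss is the sum of the nonnegative losses on the gadgets.

Condition on the other gadgets and on the positions of their queries. The router then acts as an online router for gadget $i$. By (7), it loses at least $\sqrt{k_i}/32$ there with probability at least $1/(16e)>1/44$. Summing over $i$ proves (a).

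**Part (b).** We give one instance for each term, and use the one with the larger optimum. In both, $c_0$ is taken small enough.

*The term $M$.* Use the construction of (a) with every $k_i$ equal to $k$, the largest even integer at most $10^{-8}/\epsilon^2$. The number of gadgets with loss at least $\sqrt k/32$ is at most $M$ and has mean at least $M/44$. It is therefore at least $M/88$ with probability at least $1/88>\tau$. In that event, the total loss is at least
$$M\sqrt k/2816>3\epsilon kM\ge\epsilon C_{opt}.$$
Also, $C_{opt}/s_{max}\ge Mk/2=\Omega(M/\epsilon^2)$.

*The term $\ln(1/\tau)$.* Use one gadget, with zero scores on all other models. Let $k$ be the largest even integer at most $\ln(1/\tau)/(6000\epsilon^2)$, and let $\ell=\lceil25\epsilon k\rceil$. Then $\ell\le26\epsilon k\le k/4$ and $4\ell^2/k\le\frac12\ln(1/\tau)$. By (7), the loss exceeds $3\epsilon k\ge\epsilon C_{opt}$ with probability at least $\sqrt\tau/16>\tau$. Here $C_{opt}/s_{max}\ge k/2=\Omega(\ln(1/\tau)/\epsilon^2)$.

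**Part (c).** Take $k^2$ queries, all with $\hat d=\hat g=1$, and budget $(1-\delta)k$. Exactly $k$ *good* queries have $(d,g)=(1+\delta,1-\delta)$. The others have $(d,g)=(1-\delta,1+\delta)$. Thus $C_{opt}=(1+\delta)k=ks_{max}$.

The other queries earn $\kappa$ per unit of cost, so they contribute at most $\kappa(1-\delta)k=\kappa^2C_{opt}$. Only the first $k$ routed queries can be served. A query's type is hidden until it is routed, so the types of successive routed queries can be generated by drawing from $Q$ without replacement. The first $k$ draws contain one good query in expectation. Good queries therefore contribute at most $1+\delta=C_{opt}/k$ in expectation. ∎

### A.8 Proof of Theorem 7

Set $v_{ij}=(1-\delta)\hat d_{ij}$ and $a_{ij}=(1+\delta)\hat g_{ij}/B_i$. Then $\kappa d_{ij}\le v_{ij}\le d_{ij}$ and $\kappa a_{ij}\le g_{ij}/B_i\le a_{ij}$. The solution $x=\kappa x^*$ is feasible for the sizes $a$ with unit capacities, and

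$$
\kappa^2C_{opt}\le\sum_{i,j}v_{ij}x_{ij}\le C_{opt},\qquad\sum_{i,j}v_{ij}x_{ij}a_{ij}\le\omega C_{opt}. \tag{8}
$$

**The router.** We use the scheme of [4] with the inflated sizes $\tilde a_{ij}=a_{ij}(1+a_{ij}/\epsilon)$, and we forbid pairs with $a_{ij}>\epsilon$. At step $t$:

1. Solve the fractional assignment LP on $S_t=\{j_1,\dots,j_t\}$, with values $v$, sizes $\tilde a$, and capacities $t/n$. Choose the optimal solution $x^{(t)}$ by a rule that ignores the arrival order, and call its value $\mathrm{LP}_t$.
2. Propose model $i$ with probability $x^{(t)}_{ij_t}$.
3. Carry out the proposal if the $a$-sizes of all proposals to $i$ so far, including this one, total at most $1$.

This router never exceeds a true budget.

**Blocked proposals.** Let $Y_{it}\in[0,\epsilon]$ be the $a$-size proposed to model $i$ at step $t$. Let $\mathcal G_t$ record the queries and proposals at steps $t,\dots,n$. Given $\mathcal G_{t+1}$, the set $S_t$ is fixed and $j_t$ is uniform on it. Since $e^u\le1+u+u^2$ on $[0,1]$,
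$$
\mathbb E\big[e^{Y_{it}/\epsilon}\mid\mathcal G_{t+1}\big]\le1+\frac1{t\epsilon}\sum_{j\in S_t}\tilde a_{ij}x^{(t)}_{ij}\le e^{1/(n\epsilon)}.
$$
Iterating gives $\mathbb E[\exp(\sum_{t'<t}Y_{it'}/\epsilon)\mid\mathcal G_t]\le e^{(t-1)/(n\epsilon)}$.

A proposal to $i$ at step $t$ is blocked only if $\sum_{t'<t}Y_{it'}>1-\epsilon$. Given $\mathcal G_t$, this has probability at most
$$
\pi_t=\min\Big\{1,\exp\Big(1-\frac{n-t+1}{n\epsilon}\Big)\Big\}.
$$
Moreover, $\frac1n\sum_t\pi_t\le\int_0^\infty\min\{1,e^{1-u/\epsilon}\}\,du=2\epsilon$. The expected score at step $t$ is at least $(1-\pi_t)\,\mathbb E[\mathrm{LP}_t]/t$.

**Value of the sampled LP.** Fix $t$, and put $\rho=t/n$ and $\zeta=\epsilon\sqrt\rho$. Define
$$
\tilde x_{ij}=x_{ij}(1-2a_{ij}/\zeta)_+,\qquad f_{ij}=\tilde a_{ij}\tilde x_{ij},\qquad\nu_i=\sum_jf_{ij}^2 .
$$
The solution $\tilde x$ uses no forbidden pair. When $\tilde x_{ij}>0$, the inequalities $\zeta\le\epsilon$ and $(1+u)(1-2u)\le1-u$ give $f_{ij}\le a_{ij}x_{ij}(1-a_{ij}/\zeta)$. In particular, $f_{ij}^2\le a_{ij}^2x_{ij}$. So $f_{ij}+f_{ij}^2/\zeta\le a_{ij}x_{ij}$ for all pairs, and
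$$\sum_jf_{ij}\le1-\nu_i/\zeta.$$

Restrict $\tilde x$ to $S_t$, and multiply its entries for model $i$ by $\phi_i=\min\{1,\rho/\sum_{j\in S_t}f_{ij}\}$, with $\phi_i=1$ if the sum is zero. The result is feasible for the LP at step $t$.

Fix a pair with $\tilde x_{ij}>0$, and condition on $j\in S_t$. Let $U=\frac1\rho\sum_{j'\in S_t\setminus\{j\}}f_{ij'}$. The other membership indicators have mean at most $\rho$ and nonpositive covariances. Hence $\mathbb EU\le1-\nu_i/\zeta$ and $\operatorname{Var}U\le\nu_i/\rho$.

For $c>0$ we have $(u-c)_+\le u^2/(4c)$. Taking $u=U-\mathbb EU$ and $c=\nu_i/\zeta$ gives $\mathbb E(U-1)_+\le\zeta/(4\rho)$. This bound is trivial if $\nu_i=0$. Since $\phi_i\ge1-(U-1)_+-f_{ij}/\rho$ and $f_{ij}\le\zeta/2$, the conditional mean of $\phi_i$ is at least $(1-\epsilon/\sqrt\rho)_+$. Therefore
$$
\frac{\mathbb E[\mathrm{LP}_t]}t\ge\frac1n\sum_{i,j}v_{ij}x_{ij}\Big(1-\frac{2a_{ij}}{\epsilon\sqrt\rho}\Big)_+\Big(1-\frac\epsilon{\sqrt\rho}\Big)_+ .
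$$

**Summation.** Multiply by $1-\pi_t$, and use $\prod_l(1-u_l)_+\ge1-\sum_lu_l$ for $u_l\ge0$. Sum over $t$, using $\frac1n\sum_t\sqrt{n/t}\le2$. This yields
$$
\mathbb E[C_{alg}]\ge\sum_{i,j}v_{ij}x_{ij}\Big(1-4\epsilon-\frac{4a_{ij}}\epsilon\Big).
$$
The theorem follows from (8). ∎

## B Extended Related Work

**Random-Order Allocation.** Without assumptions on scores or costs, generalized assignment contains the secretary problem, so its ratio is bounded away from $1$. See [11] for constant-ratio algorithms. Vaze [12] gives a constant ratio for a single knapsack under a volume condition. Under the small-cost hypothesis, optimal ratios are known [4, 5, 6], and they have recently been transferred to sampling models [13]. The regret bounds for the dual methods in [8, 14] deteriorate as the budget per round shrinks, whereas Theorem 5 does not depend on it. Qin et al. [15] study LLM routing with random costs that must be learned, which is outside our model.

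**Origins of the Techniques.** Several ingredients of our proofs come from earlier work.

- Choosing the action that maximizes reward minus the growth of a potential is the drift-plus-penalty principle [16]. It is closely related to dual mirror descent [8].
- A reciprocal barrier that moves at constant speed appears in spectral sparsification [17]. Its link with the square-root regularizer of [18] is explained in [19].
- Splitting value into charges and surplus is standard in the analysis of posted prices [20].
- A $\sqrt k$ loss for one resource is known from the multiple-choice secretary problem [21], and examples with a rare middle value appear in [22]. Theorem 6 adapts this idea to several models and to small failure probabilities.
- Theorem 7 uses the algorithmic scheme and backward conditioning of [4]. Its inflated sizes are a form of effective bandwidth [23].

To our knowledge, the new ingredients are the empty-start reciprocal charge with its capped potential (Lemmas 2 and 3), the logarithm-free uniform bound (Lemma 4), and the size-dependent shrinking of the optimum in the proof of Theorem 7.
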